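# Determination of subharmonic functions via the norm of the gradient, under boundary or growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that two subharmonic functions on an open subset of $\mathbb R^n$, $n\ge 2$, are equal if they have the same boundary values and their gradients have the same norm almost everywhere. No continuity, finiteness of the energy or information on critical values is required. The result follows from the sharp, dimension-free inequality $\int|\nabla u-\nabla v|^2\le\int\big||\nabla u|^2-|\nabla v|^2\big|$, valid for subharmonic functions with the same boundary values. On the whole space, the norm of the gradient determines a subharmonic function up to a constant if its growth is $o(\log^2|x|)$ for $n=2$, $o(\log|x|)$ for $n=3,4$, or $o((\log|x|)^{2/(n-2)})$ for $n\ge5$. These rates are optimal for $n\le4$. As a consequence, every positive measure that has a Newtonian potential is determined by the intensity of its field, known almost everywhere in space. For Riesz potentials of order $\alpha<n$, the same holds if $\alpha\ge2$ and fails if $\alpha<2$.

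**Keywords** Slope determination · Subharmonic function · Eikonal equation · Dirichlet boundary condition · Liouville theorem · Newtonian potential

**Mathematics Subject Classification** Primary: 31B05 · 49J52; Secondary: 31B20 · 35B53 · 35F21

## 1 Introduction

By the classical theorem of Moreau and Rockafellar (see [20]), a proper lower semicontinuous convex function is determined, up to a constant, by its subdifferential. In 2018, Boulmezaoud, Cieutat and Daniilidis [4] found that one number at each point can be enough. For convex $\mathcal C^2$ functions on a Hilbert space that are bounded from below,

$$|\nabla u|=|\nabla v|\quad\Longrightarrow\quad u-v\ \text{ is constant}. \tag{1}$$

Pérez-Aros, Salas and Vilches [18] extended (1) to lower semicontinuous convex functions bounded from below, with the slope in place of the norm of the gradient. They also proved a version on open convex domains, for functions that are finite there and have the same boundary values [18, Theorem 4.1].

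The subject has since developed in two directions. For convex functions, there are extensions to Banach spaces [21] and to a class of functions unbounded from below [10], as well as stability theorems [5,9]. For nonconvex functions, the results of [6–8] hold in great generality, but they need more data: the two functions must also agree on the critical set, or along asymptotically critical sequences. All these works rely on descent, which carries information from the bottom of the graph to the other points.

The Dirichlet theorem of [18] has a different character. Its data are prescribed on the boundary, which descent curves may never reach, and the agreement of the minimal values is part of the conclusion. This raises the question of which property of convex functions makes critical values unnecessary.

In this work we show that, in $\mathbb R^n$, the inequality $\Delta u\ge0$ suffices. A subharmonic function may have infinitely many local minima and saddle points. It may equal $-\infty$ on a dense set, and its gradient need not be square integrable on any ball. Its slope $|\nabla u|$ is only defined almost everywhere. Nevertheless, we obtain the following results.

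(a) Two subharmonic functions on an open set $\Omega$ with the same boundary values, in the sense of Sect. 3, satisfy

$$\int_\Omega|\nabla u-\nabla v|^2\le\int_\Omega\big||\nabla u|^2-|\nabla v|^2\big|, \tag{2}$$

and they coincide if their slopes agree almost everywhere (Corollary 3.1). No larger closed convex cone of functions, invariant under similarities, has this determination property (Proposition 3.1).

(b) Implication (1) holds for subharmonic functions on $\mathbb R^n$ if one of them grows more slowly than $(\log|x|)^{a_n}$ (Theorem 4.1), where

$$a_2=2,\qquad a_3=a_4=1,\qquad a_n=\frac{2}{n-2}\quad(n\ge5). \tag{3}$$

The rate is optimal for $n=2,3,4$. We do not know the optimal rate for $n\ge5$.

(c) For $n\ge3$, a positive measure with a Newtonian potential is determined by the intensity of its field on $\mathbb R^n$, even if its mass is infinite. This extends to Riesz potentials of order $2\le\alpha<n$, and fails for $0<\alpha<2$. In the plane, a finite positive measure is determined by the modulus of its Cauchy transform (Sect. 5).

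In physical terms, (c) says that *the strength of a gravitational field throughout space determines its direction and the masses that produce it*. Our results are finite dimensional, so they do not contain the Hilbert space theorems of [18].

Let us comment on related work. One-sided bounds on the Laplacian are a classical selection criterion for Hamilton–Jacobi equations [17]. The standard comparison theorem for the eikonal equation [15] assumes a continuous positive right-hand side, while ours is only locally integrable and may vanish. For functions of finite energy, the uniqueness in (a) follows quickly from the variational characterization of subharmonic functions (see [13]). We recall this in Sect. 2 and claim no novelty for that argument. Inequality (2) has the same form as the Powers–Størmer inequality for positive operators [19]. Finally, Backus [2] studied the recovery of a harmonic potential from intensities measured outside the sources. Such data cannot determine the masses, whereas in (c) the data cover the whole space and the potential need not be harmonic anywhere.

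Our starting point is the orthogonality of $\nabla(u+v)$ and $\nabla(u-v)$, used by J.-B. Baillon and in [18]. We use it in integral form, without following any trajectory. The main difficulty lies in (b), where nothing is assumed about $u-v$ at infinity. There we prove an interior bound for $u-v$, although both functions may be unbounded. The proof combines De Giorgi's iteration [11] with radial cut-off functions adapted to good spheres, an idea we borrow from Bella and Schäffner [3].

Section 2 collects the necessary facts from potential theory. Section 3 contains the comparison principle and the Dirichlet problem. Section 4 treats the whole space, and Sect. 5 gives the applications to measures.

## 2 Preliminaries and problem formulation

Throughout, $n\ge2$ and $\Omega\subseteq\mathbb R^n$ is a nonempty open set. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $|A|$ for the Lebesgue measure of a set $A$, and $t_+=\max\{t,0\}$. The open ball and the sphere of radius $r$ centered at the origin are $B_r$ and $S_r$, and

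$$m_r(f)=\frac1{|B_r|}\int_{B_r}f .$$

The letter $C$ stands for positive constants that depend only on $n$, unless otherwise indicated.

When $\Omega$ is bounded or $n\ge3$, we denote by $H_0(\Omega)$ the completion of $\mathcal C_c^\infty(\Omega)$ for the norm $\|\nabla\cdot\|_{L^2}$. It is a space of functions, by the Poincaré and Sobolev inequalities. It is stable under truncation, and its nonnegative elements are limits of nonnegative test functions.

A function $u:\Omega\to[-\infty,+\infty)$ is *subharmonic* if it is upper semicontinuous, satisfies the sub-mean value inequality, and is not identically $-\infty$ on any component of $\Omega$. Finite convex functions are subharmonic. We will use the following standard facts.

**Theorem 2.1** (see [1,13,14,16]) *Let $u$ be subharmonic in $\Omega$.*

(S.i) *$u\in W^{1,1}_{\rm loc}(\Omega)$ and $\Delta u\ge0$. Conversely, a locally integrable function with nonnegative distributional Laplacian agrees a.e. with a unique subharmonic function. An inequality between two subharmonic functions that holds a.e. holds everywhere.*

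(S.ii) *For $k\in\mathbb R$, the function $\max\{u,-k\}$ is subharmonic and belongs to $W^{1,2}_{\rm loc}(\Omega)$. Hence $\int\langle\nabla\max\{u,-k\},\nabla\psi\rangle\le0$ for every nonnegative $\psi\in W^{1,2}(\Omega)$ with compact support.*

(S.iii) *If $\overline{B_{2R}}\subset\Omega$, $p>0$ and $p(n-2)<n$, then*
$$R\,m_R(|\nabla u|)+m_R(|u|^p)^{1/p}\le C(n,p)\,m_{2R}(|u|).$$

(S.iv) *If $\Omega$ is bounded or $n\ge3$, and $-u$ is the Green potential of a finite positive measure on $\Omega$, then $\max\{u,-k\}\in H_0(\Omega)$ for every $k>0$.*

By the *slope* of $u\in W^{1,1}_{\rm loc}(\Omega)$ we mean the norm $|\nabla u|$ of its weak gradient. For a finite convex function, it agrees a.e. with the norm of the minimal subgradient. Our problem is to decide when the equation $|\nabla u|=s$, understood a.e., has at most one subharmonic solution.

Given two functions $u$ and $v$, we always write $w=u-v$. Then

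$$2\langle\nabla u,\nabla w\rangle=|\nabla w|^2+|\nabla u|^2-|\nabla v|^2\quad\text{a.e.} \tag{4}$$

We close this section with the case of finite energy, which shows where subharmonicity enters.

**Proposition 2.1** *Let $\Omega$ be bounded and let $u,v\in W^{1,2}(\Omega)$ be subharmonic, with $u-v\in H_0(\Omega)$ and $|\nabla u|=|\nabla v|$ a.e. Then $u=v$.*

**Proof** The function $\min\{u,v\}=u-w_+$ has the same slope as $u$, and $\int\langle\nabla u,\nabla w_+\rangle\le0$. Thus
$$\int|\nabla u|^2=\int|\nabla(u-w_+)|^2\ge\int|\nabla u|^2+\int|\nabla w_+|^2 .$$
Hence $w_+=0$, and we conclude by symmetry. □

## 3 Comparison principle and determination under Dirichlet boundary condition

To deal with infinite energy, we use test functions that vanish where $u$ is very negative.

**Lemma 3.1** *Let $u$ be subharmonic in $\Omega$ and let $k\in\mathbb R$. Let $\theta:\mathbb R\to[0,+\infty)$ be bounded, Lipschitz, piecewise $\mathcal C^1$ and zero on $(-\infty,-k]$. Let $g\in W^{1,1}(\Omega)$ be nonnegative, bounded and compactly supported, with $\nabla g$ square integrable on $\{u>-k\}$. Then*

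$$\int\theta(u)\langle\nabla u,\nabla g\rangle+\int g\,\theta'(u)|\nabla u|^2\le0. \tag{5}$$

**Proof** The function $\psi=\theta(u)g$ is a product of bounded functions of $W^{1,1}_{\rm loc}(\Omega)$, so
$$\nabla\psi=\theta(u)\nabla g+g\,\theta'(u)\nabla u .$$
This gradient vanishes a.e. on $\{u\le-k\}$. It is square integrable by the hypothesis on $g$ and by (S.ii). Since $\nabla\max\{u,-k\}=\nabla u$ a.e. on $\{u>-k\}$, inequality (5) is (S.ii) applied to $\psi$. □

In the next theorem only one of the two functions is subharmonic. We allow two boundary conditions, a pointwise one and one of Sobolev type.

**Theorem 3.1** (Comparison principle) *Let $u$ be subharmonic in $\Omega$ and let $v\in W^{1,1}_{\rm loc}(\Omega)$. Suppose that one of the following conditions holds:*

(C.1) *For every $c>0$, one has $u-v\le c$ a.e. outside some compact subset of $\Omega$.*

(C.2) *$\Omega$ is bounded or $n\ge3$, and for every $\ell>0$ the truncations $u_\ell=\max\{u,-\ell\}$ and $v_\ell=\max\{v,-\ell\}$ satisfy $\nabla u_\ell\in L^2(\Omega)$ and $(u_\ell-v_\ell)_+\in H_0(\Omega)$.*

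*Then*

$$\int_{\{u>v\}}|\nabla u-\nabla v|^2\le\int_{\{u>v\}}\big(|\nabla v|^2-|\nabla u|^2\big)_+ . \tag{6}$$

*Moreover, if $|\nabla v|\le|\nabla u|$ a.e., then $u\le v$ a.e.*

**Proof** Put $D=(|\nabla v|^2-|\nabla u|^2)_+$. We may assume that $D$ is integrable on $\{w>0\}$. Fix $c,k,L>0$ and define

$$\theta_k(t)=\min\{(t+k)_+,1\},\qquad g=\min\{(w-c)_+,L\},\qquad \psi=\theta_k(u)g. \tag{7}$$

We first check that (5) holds for $\theta_k$ and $g$.

Under (C.1), $g$ has compact support. Since $|\nabla w|^2\le4|\nabla u|^2+2D$, its gradient is square integrable on $\{u>-k\}$, and Lemma 3.1 applies.

Under (C.2), take $\ell=k+c+L$. Then
$$\psi=\theta_k(u_\ell)\min\{(u_\ell-v_\ell-c)_+,L\}.$$
Indeed, both sides vanish where $u\le-k$. Where $u>-k$, either $v=v_\ell$ or both minima equal $L$. The second factor is a bounded element of $H_0(\Omega)$, and the first is bounded with square integrable gradient. Thus $\psi$ is a nonnegative element of $H_0(\Omega)$. By (S.ii) and density, $\int\langle\nabla u_\ell,\nabla\psi\rangle\le0$, which is (5).

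The second term in (5) is nonnegative, so (4) gives
$$\int_{\{c<w<c+L\}}\theta_k(u)|\nabla w|^2\le2\int\theta_k(u)\langle\nabla u,\nabla g\rangle+\int_{\{w>0\}}D\le\int_{\{w>0\}}D .$$
Letting $k,L\to+\infty$ and $c\to0$, we obtain (6) by monotone convergence.

Suppose now that $|\nabla v|\le|\nabla u|$ a.e. Then $2\langle\nabla u,\nabla g\rangle\ge|\nabla g|^2$, so both integrands in (5) are nonnegative and must vanish. It follows that $\nabla\psi=0$. As $\psi$ has compact support or belongs to $H_0(\Omega)$, we get $\psi=0$. Since $c$ and $k$ are arbitrary, $w\le0$ a.e. □

We say that two subharmonic functions $u$ and $v$ *have the same boundary values* if each of the pairs $(u,v)$ and $(v,u)$ satisfies (C.1) or (C.2). This includes the following situations:

1. $u-v$ tends to zero at every point of $\operatorname{bd}\Omega$, and also at infinity if $\Omega$ is unbounded. A null set may be ignored in these limits.
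2. $\Omega$ is bounded, $u,v\in W^{1,2}(\Omega)$ and $u-v\in H_0(\Omega)$.
3. $\Omega$ is bounded or $n\ge3$, and $-u$, $-v$ are Green potentials of finite positive measures. This follows from (S.iv).

**Corollary 3.1** *Let $u$ and $v$ be subharmonic in $\Omega$, with the same boundary values. Then (2) holds. If $|\nabla u|=|\nabla v|$ a.e., then $u=v$ in $\Omega$.*

**Proof** Apply Theorem 3.1 to both pairs, recall that $\nabla w=0$ a.e. on $\{w=0\}$, and use (S.i). □

Inequality (2) is optimal in two respects, already for smooth convex functions on $B_1$.

1. Equality holds for $u=|x|^2-1$ and $v=0$, so the constant cannot be lowered.
2. For bounded slopes, (2) bounds $\|\nabla u-\nabla v\|_{L^2}$ by a multiple of the square root of the error in the slopes. This exponent cannot be improved. Let $\chi\in\mathcal C^\infty_c(B_1\setminus\{0\})$ be nonzero, and put
$$u=|x|^2,\qquad v=u+\rho^2\chi(x)\sin\frac{x_1}{\rho|x|},\qquad 0<\rho\le1 .$$
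After multiplying $\chi$ by a small constant, $v$ is convex for all such $\rho$. Since $\nabla u$ is orthogonal to $\nabla(x_1/|x|)$, the slopes differ by $O(\rho^2)$ uniformly, while $\|\nabla u-\nabla v\|_{L^2}$ is of order $\rho$ as $\rho\to0$.

The class of subharmonic functions is also optimal, in the following sense.

**Proposition 3.1** *Let $\mathcal K$ be a closed convex cone in $L^1_{\rm loc}(\mathbb R^n)$ that contains the finite convex functions and is invariant under composition with similarities. Suppose that any two smooth elements of $\mathcal K$ that have the same slope, and agree outside a compact set, are equal. Then every element of $\mathcal K$ agrees a.e. with a subharmonic function.*

**Proof** Otherwise, by (S.i), there are $f\in\mathcal K$ and a nonnegative $\phi\in\mathcal C^\infty_c(\mathbb R^n)$ with $\Delta(f*\phi)(0)<0$. The function $f*\phi$ belongs to $\mathcal K$, being a limit of positive combinations of translates of $f$. Averaging it over the orthogonal group and subtracting a constant, we find a smooth $h\in\mathcal K$ with $h(x)=-c|x|^2+o(|x|^2)$ and $c>0$.

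As $\lambda\to0$, the functions $\lambda^{-2}h(\lambda x)$ converge locally uniformly to $-c|x|^2$, so $-|x|^2\in\mathcal K$. Every $\varphi\in\mathcal C_c^\infty(\mathbb R^n)$ becomes convex after adding a large multiple of $|x|^2$. Thus $\mathcal K$ contains both $\varphi$ and $-\varphi$, a contradiction when $\varphi\ne0$. □

**Remark 3.1** The comparison principle also holds for isotropic nonlinear operators. Let $u,v$ be locally Lipschitz and satisfy (C.1) and $|\nabla v|\le|\nabla u|$ a.e. Suppose that $\operatorname{div}(\kappa\nabla u)\ge0$, where $\kappa$ is measurable and positive on $\{\nabla u\neq0\}$, and $\kappa\nabla u$ is locally bounded. Testing with $(w-c)_+$ and using (4), we get $\nabla(w-c)_+=0$ for all $c>0$, so $u\le v$. Hence locally Lipschitz $p$-subharmonic functions, $1<p<\infty$, are determined by their slopes and pointwise boundary values. The same is true of locally Lipschitz graphs with nonnegative mean curvature.

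## 4 Determination when $\Omega=\mathbb R^n$

We now remove all conditions on $u-v$ at infinity. For $u$ subharmonic in $\mathbb R^n$, put $M(R)=\sup_{B_R}u$. With $a_n$ as in (3), we consider the hypothesis

$$\liminf_{R\to+\infty}\frac{M(R)}{(\log R)^{a_n}}=0. \tag{H}$$

It holds in particular when $u$ is bounded from above. Even in that case Theorem 3.1 does not apply directly, because $u$ need not have a limit at infinity and its truncations may have infinite energy. The next lemma replaces the boundary values of $u-v$ by its mean value.

**Lemma 4.1** (Interior estimate) *Let $n\ge3$ and $a=a_n$. Let $u$ be subharmonic in a neighborhood of $\overline{B_R}$, and let $v\in W^{1,1}(B_R)$ satisfy $|\nabla v|\le|\nabla u|$ a.e. Put*
$$\varepsilon=R^{1-n}\int_{B_R}|\nabla u|,$$
*and suppose that $v\ge m_R(v)-K$ a.e. for some $K\ge\varepsilon$. Then*

$$u-v\le m_R(u-v)+C\,\varepsilon^aK^{1-a}\quad\text{a.e. in }B_{R/8}. \tag{8}$$

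*If $n\in\{3,4\}$, the last term is $C\varepsilon$ and no lower bound on $v$ is needed.*

**Proof** If $\varepsilon=0$, both functions are constant. Otherwise, by scaling, we may assume that $R=8$ and $\varepsilon=1$, so that $K\ge1$.

*Step 1: Normalization.* The sub-mean value inequality on balls of radius $4$ and the Poincaré inequality give $u\le m_8(u)+C_0$ in $B_4$. We add constants to $u$ and $v$ so that $m_8(u)=m_8(v)=-C_0-1$. Since $|\nabla w|\le2|\nabla u|$ and $m_8(w)=0$, we have

$$u\le-1\ \text{ in }B_4,\qquad \|u\|_{L^1(B_8)}+\|w\|_{W^{1,1}(B_8)}\le C. \tag{9}$$

We must show that $w\le CK^{1-a}$ a.e. in $B_1$. Set
$$\sigma=\frac{n-1}{n-2},\qquad\tau=\frac n{n-1}.$$
Since $\sigma+\tau\frac{n-2}{n}=\sigma+\sigma^{-1}>2$, we can fix $b\in(0,\frac{n-2}n)$ such that $\sigma+\tau b>2$. The exponent $p=a/(1-b)$ satisfies $p<an/2\le n/(n-2)$. Hence $\int_{B_2}|u|^p\le C$, by (S.iii) and (9).

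On $B_2\cap\{w>0\}$ we have $-1\ge u>v\ge-CK$. So Hölder's inequality yields

$$\int_A|u|\le CK^{1-a}\int_A|u|^a\le CK^{1-a}|A|^b \tag{10}$$

for every measurable $A\subseteq B_2\cap\{w>0\}$. This is the only use of the lower bound on $v$, and it is unnecessary when $a=1$.

*Step 2: A weighted energy inequality.* Let $T\ge0$ be bounded, nondecreasing and piecewise affine with finitely many pieces. Let $\eta$ be Lipschitz and supported in $\overline{B_2}$. We claim that

$$\int\eta^2\,T'(w)\frac{|\nabla w|^2}{|u|}\le2\int T(w)|\nabla\eta|^2. \tag{11}$$

For $k>1$, let $\theta(t)=(|t|^{-1}-k^{-1})_+$ for $t\le-1$, and $\theta(t)=\theta(-1)$ for $t\geq-1$. Then $\theta'(u)|\nabla u|^2\ge\theta(u)^2|\nabla u|^2$ a.e. in $B_4$. Since $|\nabla w|\le2|\nabla u|$, Lemma 3.1 applies to $g=\eta^2T(w)$. Also, $2\langle\nabla u,\nabla w\rangle\ge|\nabla w|^2$ by (4). Therefore
$$
\begin{aligned}
\frac12\int\eta^2\theta(u)T'(w)|\nabla w|^2
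&\le-\int T(w)\Big(2\eta\,\theta(u)\langle\nabla u,\nabla\eta\rangle+\eta^2\theta(u)^2|\nabla u|^2\Big)\\
&\le\int T(w)|\nabla\eta|^2 .
\end{aligned}
$$
Letting $k\to+\infty$ proves (11).

*Step 3: Iteration.* Let $L\ge K^{1-a}$, to be chosen below. For $j\ge0$, define
$$r_j=1+2^{-j},\qquad c_j=L(2-2^{-j}),\qquad d_j=c_{j+1}-c_j=2^{-j-1}L,$$
$$T_j(t)=\min\{(t-c_j)_+/d_j,\,1\},\qquad f_j=T_j(w),\qquad J_j=\int_{B_{r_j}}\big(f_j+|\nabla f_j|\big).$$
Put $A_j=B_{r_j}\cap\{w>c_{j+1}\}$. Then $f_j=1$ on $A_j$, while $f_{j+1}$ and $\nabla f_{j+1}$ vanish a.e. on $B_{r_j}\setminus A_j$. The Sobolev inequality in $B_{r_j}$ gives

$$|A_j|\le CJ_j^\tau. \tag{12}$$

Let $G$ be the set of radii $r\in(r_{j+1},r_j)$ such that
$$\int_{S_r}\big(f_j+|\nabla f_j|\big)\le2^{j+2}J_j .$$
By Chebyshev's inequality, its length satisfies $|G|\ge2^{-j-2}$. For a.e. $r\in G$, the Sobolev embedding $W^{1,1}(S_r)\subset L^\sigma(S_r)$ shows that $A_j\cap S_r$ has surface measure at most $C(2^{j+2}J_j)^\sigma$.

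Consider the Lipschitz function
$$\eta(x)=\frac{|G\cap(|x|,+\infty)|}{|G|}.$$
It equals $1$ on $B_{r_{j+1}}$ and vanishes outside $B_{r_j}$. Almost everywhere, $|\nabla\eta(x)|$ equals $|G|^{-1}$ if $|x|\in G$, and $0$ otherwise. As $\sigma\le2$, we obtain
$$\int f_{j+1}|\nabla\eta|^2\le\frac C{|G|}(2^{j+2}J_j)^\sigma\le C\,8^jJ_j^\sigma .$$
Since $|\nabla f_{j+1}|^2=d_{j+1}^{-1}T'_{j+1}(w)|\nabla w|^2$, inequality (11) gives

$$\int_{B_{r_{j+1}}}\frac{|\nabla f_{j+1}|^2}{|u|}\le\frac{C\,16^j}{L}J_j^\sigma. \tag{13}$$

We now combine the Cauchy–Schwarz inequality with (10), (12), (13) and $L\ge K^{1-a}$:
$$J_{j+1}\le|A_j|+\Big(\frac{C\,16^j}LJ_j^\sigma\Big)^{1/2}\Big(\int_{A_j}|u|\Big)^{1/2}\le CJ_j^\tau+C\,4^jJ_j^{(\sigma+\tau b)/2}.$$
Both exponents exceed $1$. Hence there are $\beta>0$ and $C_1\ge1$, depending only on $n$, such that
$$J_{j+1}\le C_14^jJ_j^{1+\beta}\quad\text{whenever }J_j\le1 .$$
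Put $\delta=C_1^{-1/\beta}4^{-1/\beta^2}$. If $J_0\le\delta$, induction gives $J_j\le\delta\,4^{-j/\beta}$ for all $j$.

By (9), $J_0\le C/L$. Since $K\ge1$, we can ensure $J_0\le\delta$ by taking $L=C_2K^{1-a}$, with $C_2\geq1$ large and depending only on $n$. Then $|B_1\cap\{w>2L\}|\le J_j\to0$, so $w\le2L$ a.e. in $B_1$. □

The next lemma translates (H) into a condition on the slope alone. This is why only one of the two functions will have to satisfy (H).

**Lemma 4.2** *Let $u$ be subharmonic in $\mathbb R^n$ and let $a=a_n$. For $j\ge0$, put*
$$\varepsilon_j=2^{j(1-n)}\int_{B_{2^j}}|\nabla u|,\qquad E_j=1+\sum_{i=0}^j\varepsilon_i .$$

1. *If $v\in W^{1,1}_{\rm loc}(\mathbb R^n)$ and $|\nabla v|\le|\nabla u|$ a.e., then $|m_{2^j}(v)-m_1(v)|\le CE_j$.*
2. *If (H) holds, then $\liminf_j\varepsilon_j/j=0$ when $n=2$, and $\liminf_j\varepsilon_j^aE_j^{1-a}=0$ when $n\ge3$.*

**Proof** The Poincaré inequality gives $|m_{2^i}(v)-m_{2^{i-1}}(v)|\le C\varepsilon_i$, which proves the first assertion.

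For the second, note that $h=M(4R)-u$ is superharmonic, and nonnegative in $B_{4R}$. For $x\in B_R$, the ball of center $x$ and radius $3R$ lies between $B_{2R}$ and $B_{4R}$. Thus $h(x)\ge(2/3)^nm_{2R}(h)$. Taking the infimum over $x\in B_R$, we get
$$m_{2R}(h)\le C\big(M(4R)-M(R)\big).$$
Applying (S.iii) to $-h$ with $R=2^j$ gives $\varepsilon_j\le C(M(2^{j+2})-M(2^j))$. By summation,
$$E_j\le1+C\big(M(2^{j+2})-M(1)\big).$$
Since $M$ is nondecreasing, (H) implies

$$\liminf_jE_j/j^a=0. \tag{14}$$

If $n=2$, then $a=2$, and (14) rules out a bound $\varepsilon_j\ge cj$ for all large $j$ with $c>0$.

If $n\ge3$, then $a\le1$, and so
$$E_j^{1/a}-E_{j-1}^{1/a}\ge E_j^{1/a-1}(E_j-E_{j-1})=\big(\varepsilon_j^aE_j^{1-a}\big)^{1/a}.$$
If the right-hand side had a positive lower limit, $E_j^{1/a}$ would grow at least linearly, contradicting (14). □

**Theorem 4.1** *Let $u$ and $v$ be subharmonic in $\mathbb R^n$, $n\ge2$, and suppose that*

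(i) *$|\nabla u|=|\nabla v|$ a.e. in $\mathbb R^n$;*

(ii) *$u$ satisfies* (H).

*Then $u=v+c$ for some $c\in\mathbb R$.*

**Proof** *The case $n\ge3$.* By Lemma 4.2, there is an infinite set $N\subseteq\mathbb N$ along which $\varepsilon_j^aE_j^{1-a}\to0$. We first show that every $v\in W^{1,1}_{\rm loc}(\mathbb R^n)$ with $|\nabla v|\le|\nabla u|$ a.e. satisfies

$$u-v\le\liminf_{j\in N}m_{2^j}(u-v)\quad\text{a.e. in }\mathbb R^n. \tag{15}$$

Fix $\ell\in\mathbb N$ and let $v_\ell=\max\{v,-\ell\}$, so that $|\nabla v_\ell|\le|\nabla u|$. By the first part of Lemma 4.2, there is $\Lambda\ge1$, independent of $j$, such that
$$v_\ell\ge-\ell\ge m_{2^j}(v_\ell)-\Lambda E_j .$$
We apply Lemma 4.1 with $R=2^j$ and $K=\Lambda E_j\ge\varepsilon_j$. Since $v_\ell\ge v$, it gives
$$u-v_\ell\le m_{2^j}(u-v)+C\Lambda^{1-a}\varepsilon_j^aE_j^{1-a}\quad\text{a.e. in }B_{2^{j-3}} .$$
Letting $j\to\infty$ in $N$, and then $\ell\to\infty$, we obtain (15).

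Now let $v$ be as in the statement. The numbers $\varepsilon_j$ and $E_j$ are the same for $u$ and $v$. So the argument above applies with the two functions exchanged, and with the same set $N$. Hence
$$\limsup_{j\in N}m_{2^j}(w)\le w\le\liminf_{j\in N}m_{2^j}(w)\quad\text{a.e.}$$
Thus $w$ is a.e. equal to a constant, and (S.i) gives the conclusion.

*The case $n=2$.* We use the classical length–area argument for monotone functions (see [12]). Suppose that $w$ is not a.e. constant. Then there are $c\in\mathbb R$ and $d,R_0>0$ such that
$$f=\min\{(w-c)_+/d,\,1\}$$
takes each of the values $0$ and $1$ on a subset of $B_{R_0}$ of positive measure. By (4) and (i),

$$\langle\nabla u,\nabla f\rangle=\langle\nabla v,\nabla(1-f)\rangle=\frac d2|\nabla f|^2\quad\text{a.e.} \tag{16}$$

Let $\eta\ge0$ be a cut-off function supported in $B_{2^j}$, equal to $1$ on $B_{2^{j-1}}$, with $|\nabla\eta|\le C2^{-j}$. Apply Lemma 3.1 with $g=\eta f$ and with $\theta_k$ from (7), and let $k\to+\infty$. This gives

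$$\frac d2\int_{B_{2^{j-1}}}|\nabla f|^2\le\int|\nabla u||\nabla\eta|\le C\varepsilon_j. \tag{17}$$

In particular, $f\in W^{1,2}_{\rm loc}(\mathbb R^2)$. For a.e. $r>R_0$, the trace of $f$ on $S_r$ therefore has an absolutely continuous representative, whose derivative is the tangential component of $\nabla f$.

We claim that this trace takes the values $0$ and $1$. If its maximum were smaller than some $\lambda<1$, then $g=(f-\lambda)_+\mathbf 1_{B_r}$ would be a compactly supported element of $W^{1,2}(\mathbb R^2)$. Lemma 3.1 and (16) would give $\int\theta_k(u)|\nabla g|^2\le0$ for every $k$, and so $g=0$. This is impossible, since $f=1$ on a subset of $B_r$ of positive measure. The same argument, applied to $v$ and $1-f$, shows that the minimum is $0$.

Consequently $\int_{S_r}|\nabla f|\ge2$, and hence $\int_{S_r}|\nabla f|^2\ge2/(\pi r)$, for a.e. $r>R_0$. Together with (17), this yields
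$$C\varepsilon_j\ge\frac d\pi\log\frac{2^{j-1}}{R_0}\quad\text{for all large }j,$$
which contradicts Lemma 4.2. □

The following examples show that (H) is optimal for $n=2,3,4$. After multiplication by a positive constant, they make the lower limit in (H) equal to any prescribed positive number in these dimensions.

1. For $n\ge3$, let
$$u_\pm(x)=\log|x|\pm\frac{x_1}{2|x|},\qquad u_\pm(0)=-\infty .$$
Away from the origin, $|x|^2\Delta u_\pm\ge n-2-\frac{n-1}2\ge0$, so both functions are subharmonic in $\mathbb R^n$. The two summands have orthogonal gradients, so the slopes agree. The difference is not constant, and $M(R)=\log R+\frac12$.

2. For $n=2$, write $z=\cosh\zeta$ with $\zeta=t+is$, and let
$$u_\pm(z)=t^2\pm\cos s .$$
These expressions are invariant under $\zeta\mapsto-\zeta$ and $\zeta\mapsto\zeta+2\pi i$, so they define continuous functions of $z\in\mathbb C$. In the variable $\zeta$, they have positive Laplacians and equal slopes. By conformality, the same holds in the variable $z$ away from $\pm1$, and these two points are removable. The difference is not constant, and $M(R)\sim(\log R)^2$.

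The functions in the second example are coercive. Thus boundedness from below, which suffices for convex functions, does not suffice for subharmonic ones.

**Remark 4.1** For $n\ge6$, estimate (8) is false with $a=1$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Take a smooth $\phi$ supported in the unit ball of $\mathbb R^{n-1}$, with $0\le\phi\le1$, $|\Delta\phi|\le\frac12$ and $\phi(0)>0$. For $0<\rho<1$, define the subharmonic functions
$$u_\pm(t,y)=\max\Big\{-|y|^{3-n},\ \frac{\rho^{3-n}}4\Big(\frac{t^2}4-3\pm\rho^2\phi(y/\rho)\Big)\Big\}.$$
They coincide for $|y|\ge\rho$, and for $|y|<\rho$ the second entry is the larger one. Hence their slopes agree a.e. In $B_2$ we have $-|y|^{3-n}\le u_\pm\le0$, so by (S.iii) they are bounded in $W^{1,1}(B_1)$, uniformly in $\rho$. However, $u_+-u_-$ is continuous, and its value at the origin is $\frac12\phi(0)\rho^{5-n}$, which is unbounded as $\rho\to0$.

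## 5 Determination of measures via the intensity of their fields

For $0<\alpha<n$, let $\mathcal M_\alpha$ be the set of positive Radon measures $\mu$ on $\mathbb R^n$ such that $\int(1+|y|)^{\alpha-n}d\mu(y)<+\infty$. These are exactly the measures whose Riesz potential
$$U_\alpha^\mu(x)=\int|x-y|^{\alpha-n}\,d\mu(y)$$
is not identically $+\infty$. The potential determines the measure [16, Chap. I]. The Newtonian case is $\alpha=2$.

**Theorem 5.1** *Let $2\le\alpha<n$ and $\mu,\nu\in\mathcal M_\alpha$. Up to null sets, $U^\mu_\alpha$ is the largest function $\varphi\in W^{1,1}_{\rm loc}(\mathbb R^n)$ such that*

$$|\nabla\varphi|\le|\nabla U_\alpha^\mu|\ \text{ a.e.},\qquad\limsup_{R\to+\infty}m_R(\varphi)\le0. \tag{18}$$

*In particular:*

1. *If $|\nabla U_\alpha^\nu|\le|\nabla U^\mu_\alpha|$ a.e., then $U^\nu_\alpha\le U^\mu_\alpha$.*
2. *If $|\nabla U_\alpha^\nu|=|\nabla U^\mu_\alpha|$ a.e., then $\nu=\mu$.*

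**Proof** Since $2\le\alpha<n$, the kernel is superharmonic. Thus $u=-U^\mu_\alpha$ is subharmonic and nonpositive, and it satisfies (H).

The mean of $|x-y|^{\alpha-n}$ over $x\in B_R$ is at most $C(n,\alpha)\max\{R,|y|\}^{\alpha-n}$. By dominated convergence, $m_R(U^\mu_\alpha)\to0$, and likewise for $\nu$. In particular, $U^\mu_\alpha$ satisfies (18).

If $\varphi$ satisfies (18), then (15) with $v=-\varphi$ gives $\varphi-U_\alpha^\mu\le0$ a.e. The two remaining assertions follow by taking $\varphi=U^\nu_\alpha$, using (S.i), and exchanging $\mu$ and $\nu$. □

Theorem 5.1 thus recovers the potential from the intensity through a convex maximization problem. For finite measures, determination also holds in the plane, and the recovery is continuous in every dimension. Put
$$F_\mu(x)=\int\frac{x-y}{|x-y|^n}\,d\mu(y).$$
When $n=2$, $|F_\mu|$ is the modulus of the Cauchy transform of $\mu$.

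**Corollary 5.1** *Let $n\ge2$, and let $\mu$, $\nu$ and $\mu_k$, $k\in\mathbb N$, be finite positive measures on $\mathbb R^n$, with $\sup_k\mu_k(\mathbb R^n)<+\infty$.*

1. *If $|F_\mu|=|F_\nu|$ a.e., then $\mu=\nu$.*
2. *$|F_{\mu_k}|\to|F_\mu|$ locally in measure if and only if $\mu_k\to\mu$ vaguely.*

**Proof** For $n\ge3$, the first assertion is contained in Theorem 5.1. For $n=2$, the function
$$u(x)=\int\log\frac{|x-y|}{1+|y|}\,d\mu(y)$$
is subharmonic, with $\nabla u=F_\mu$, $\Delta u=2\pi\mu$ and $u(x)\le\mu(\mathbb R^2)\log(1+|x|)$. So Theorem 4.1 applies to $u$ and the corresponding function for $\nu$.

For the second assertion, fix $R>0$. The map $y\mapsto(\cdot-y)/|\cdot-y|^n$ is continuous from $\mathbb R^n$ into $L^1(B_R;\mathbb R^n)$ and vanishes at infinity. Hence vague convergence with bounded masses implies convergence of the fields in $L^1_{\rm loc}$.

Conversely, suppose that the intensities converge locally in measure. Every subsequence of $(\mu_k)$ has a further subsequence converging vaguely to a finite positive measure $\mu'$. By the previous paragraph, $|F_{\mu'}|=|F_\mu|$ a.e., and so $\mu'=\mu$. □

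The restriction $\alpha\ge2$ in Theorem 5.1 is necessary.

**Proposition 5.1** *Let $n\ge2$ and $0<\alpha<2$. There exist two distinct finite measures $\mu_\pm$, with smooth positive densities and smooth potentials, such that $|\nabla U_\alpha^{\mu_+}|=|\nabla U_\alpha^{\mu_-}|$ everywhere.*

**Proof** Let $\Gamma(x)=|x|^{\alpha-n}$. Choose a smooth, concave, nondecreasing function $\Phi$ on $[0,+\infty)$ that is the identity on $[0,1]$ and is constant on $[3,+\infty)$. Then $U=\Phi\circ\Gamma$ extends smoothly to $\mathbb R^n$, is constant near the origin, and equals $\Gamma$ outside $B_1$.

The function $f=(-\Delta)^{\alpha/2}U$ is smooth. Since $(-\Delta)^{\alpha/2}\Gamma=0$ away from the origin, for $x\ne0$ we have
$$f(x)=c_{n,\alpha}\int\frac{\Phi(\Gamma(x))+\Phi'(\Gamma(x))\big(\Gamma(y)-\Gamma(x)\big)-\Phi(\Gamma(y))}{|x-y|^{n+\alpha}}\,dy>0,$$
because $\Phi$ is concave and not affine. Also $f(0)>0$, since $U$ is nonconstant and maximal at the origin. For $|x|\ge2$,
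$$f(x)=c_{n,\alpha}\int_{B_1}\frac{\Gamma(y)-U(y)}{|x-y|^{n+\alpha}}\,dy .$$
Therefore $f$ lies between two positive multiples of $(1+|x|)^{-n-\alpha}$.

Let $\varphi\ne0$ be a test function supported in an open ball where $U$ is constant. Then $(-\Delta)^{\alpha/2}\varphi=O((1+|x|)^{-n-\alpha})$. For small $\delta>0$, the densities $f\pm\delta(-\Delta)^{\alpha/2}\varphi$ are thus positive and integrable. Their Riesz potentials are the same constant multiple of $U\pm\delta\varphi$. These two functions are distinct, and they have the same slope because $\nabla U$ and $\nabla\varphi$ have disjoint supports. □

We have not determined the optimal growth in Theorem 4.1 for $n\ge5$. In these dimensions, determination holds for growth $o((\log|x|)^{2/(n-2)})$ and can fail for growth of order $\log|x|$. Remark 4.1 shows that, for $n\ge6$, the gap cannot be closed by proving Lemma 4.1 with $a=1$. We do not know whether the local example given there can be turned into a counterexample on $\mathbb R^n$ with growth $o(\log|x|)$.
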